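# UCB Level Q-learning: The price of learning from the targets alone

Claude

*Autonomous unpublished manuscript*

## Abstract

UCBMQ (Ménard et al., 2021) corrects the bias of Q-learning by evaluating two functions at each observed next state: the current value function, which gives the usual target, and a bias-value function. We ask what the second evaluation buys. Consider an episodic Markov decision process with $S$ states, $A$ actions and $T\ge H^2SA$ episodes of length $H$, where $H^2\le S\le 2^{H/4}$. We show that the best anytime regret bound of a consistent optimistic algorithm that reads *only the targets* is, up to logarithmic factors,

$$\sqrt{H^3SAT}+\min\Big\{\sqrt{H^4SAT},\ H^2SA^{2/3}T^{1/3},\ H^{7/3}S^2A\Big\}.$$

The upper bound is attained by UCBLQ, a new algorithm that forgets at a different rate at each level of the distribution of the targets. The optimal first-order term therefore needs no momentum, reference function or model. The lower bound shows that the price of doing without them is a second-order term *quadratic* in $S$.

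## 1 Introduction

In an episodic tabular Markov decision process (MDP) with step-dependent transitions, every algorithm has worst-case expected regret $\Omega(\sqrt{H^3SAT})$ (Jin et al., 2018; Domingues et al., 2021). Upper bounds usually add a second-order term, which determines how many episodes are needed to reach this rate.

| Algorithm | Uses at the next state | Regret, up to logarithms |
|---|---|---|
| UCBVI (Azar et al., 2017) | its identity | $\sqrt{H^3SAT}+H^3S^2A$ |
| MVP (Zhang et al., 2024) | its identity | $\sqrt{H^3SAT}$ |
| Q-EarlySettled-Advantage (Li et al., 2021) | target and auxiliary values | $\sqrt{H^3SAT}+H^6SA$ |
| UCBMQ (Ménard et al., 2021) | target and bias-value | $\sqrt{H^3SAT}+H^4SA$ |
| OptQL (Jin et al., 2018) | target | $\sqrt{H^4SAT}+H^{9/2}S^{3/2}A^{3/2}$ |
| **UCBLQ (this paper, $S\ge H^2$)** | target | $\sqrt{H^3SAT}+H^{7/3}S^2A$ |

*Table 1: Regret bounds and the information they use.*

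The targets of Q-learning drift, because they are computed from values that are still being learned. Jin et al. (2018) handle the drift by forgetting all but the last $1/H$ fraction of the targets, and lose a factor $\sqrt H$. Zhang et al. (2020) and Li et al. (2021) recover this factor with a reference value function. Ménard et al. (2021) recover it with a momentum built from a bias-value function, and were the first to do so with a second-order term linear in $S$. With a model, one can now remove the second-order term (Zhang et al., 2024) or the logarithms in the first-order term (Zamir et al., 2026).

Every optimal algorithm we know of thus reads more than the target at the next state. The natural reading of UCBMQ is that the bias-value function provides the optimal first-order term, while the Q-learning structure provides the linear dependence on $S$. We show that the targets alone suffice for the optimal first-order term, and that the extra information is needed to keep the second-order term linear in $S$. Table 2 gives the full picture.

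| Number of episodes | Best regret bound from the targets alone |
|---|---|
| $H^2SA\le T\le S^3A$ | $\sqrt{H^4SAT}$ |
| $S^3A\le T\le HS^3A$ | $H^2SA^{2/3}T^{1/3}$ |
| $HS^3A\le T\le H^{5/3}S^3A$ | $H^{7/3}S^2A$ |
| $T\ge H^{5/3}S^3A$ | $\sqrt{H^3SAT}$ |

*Table 2: The four regimes, up to logarithms, for the class defined in Section 2.*

The closest lower bounds are of two kinds. Li et al. (2024) show that Q-learning with standard learning rates is suboptimal in the horizon under a generative model. Simchowitz and Jamieson (2019) and Dann et al. (2021) give gap-dependent lower bounds for optimistic algorithms. Our lower bound is worst-case and allows arbitrary processing of the targets, with unlimited memory.

Our contributions are the following.

- We propose UCBLQ. To our knowledge it is the first algorithm that reaches $\widetilde O(\sqrt{H^3SAT})$ regret from the targets alone.
- We prove a matching lower bound in all regimes. In particular, the second-order term $H^{7/3}S^2A$ cannot be improved within this class.

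## 2 Setting

The MDP has unknown transitions $p_h(\cdot|s,a)$, known deterministic rewards $r_h(s,a)\in[0,1]$ and a fixed initial state $s_1$. We write $pf$ for the expectation of $f$ under $p$, and $V_h^\pi$, $V_h^\star$ for the value of a policy $\pi$ and the optimal value. We call $(h,s,a)$ a *triple*.

**Target-only algorithms.** Each triple has a *rule*, that is, a sequence of maps $F_n:[0,H]^n\to\mathbb R$ for $n\ge0$. The rule may depend on the triple, on its reward and on $S,A,H,\delta$. A visit in episode $t$ produces the *target* $\bar V_{h+1}^{t-1}(s_{h+1}^t)$. If the triple has produced $Y_1,\dots,Y_n$ after $t$ episodes, then

$$\bar Q_h^t(s,a)=r_h(s,a)+F_n(Y_1,\dots,Y_n),\qquad \bar V_h^t(s)=\min\Big\{\big(\max_a\bar Q_h^t(s,a)\big)_+,\ \bar V_h^{t-1}(s)\Big\},\tag{1}$$

with $\bar V_h^0=H$ and $\bar V_{H+1}^t=0$. This is the clipping of UCBMQ. The policy $\pi^{t+1}$ is greedy for $\bar Q^t$, with ties broken in a fixed order.

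**Optimism.** A rule is *$\delta$-optimistic* if the following holds. Let $X_1,X_2,\dots$ be i.i.d. from a distribution $p$ on a finite set. Let $0\le f^\star\le f_k\le H$, where $f^\star$ is fixed and $f_k$ may depend on $X_1,\dots,X_{k-1}$. Then

$$\mathbb P\big(\exists n\ge0:\ F_n(f_1(X_1),\dots,f_n(X_n))<pf^\star\big)\le\delta.\tag{2}$$

This is the induction step of the usual proof of optimism: upper bounds at step $h+1$ yield an upper bound at step $h$. It holds for every time-uniform upper confidence bound on an i.i.d. mean that is non-decreasing in each observation. Examples are Q-learning with any deterministic learning rates in $[0,1]$ and time-uniform Hoeffding bonuses, sliding-window bounds, and minima of such bounds.

A rule is *consistent* if $F_n(y_1,\dots,y_n)\to y$ whenever $y_n\to y$.

**Regret.** The regret and the optimistic regret are

$$R^T=\sum_{t=1}^T(V_1^\star-V_1^{\pi^t})(s_1),\qquad \widetilde R^T=\sum_{t=1}^T(\bar V_1^{t-1}-V_1^{\pi^t})(s_1).$$

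An *anytime regret bound* is a positive non-decreasing function $B$ such that $B(2t)\le\frac32B(t)$ and $\mathbb P(R^t\le B(t))\ge1/2$, for every $t$ and every MDP of the given size. The growth condition holds for $(a\sqrt t+b)\log^k(Ct)$ once $C$ is large.

## 3 UCBLQ algorithm

### 3.1 Intuition

Fix a triple with transition $p$, and let $f_k$ be the next-step value function at its $k$-th visit. The mean $pf_k$ may change at every visit. However,

$$pf_k=\int_0^H p\{f_k>y\}\,dy,$$

and each state crosses a given *level* $y$ at most once, because $f_k$ is non-increasing in $k$. At a level that no state is crossing, old targets are unbiased and there is no reason to forget them. We therefore estimate each level separately, with its own window.

This does not help when the next values fill a fine grid. If they are spread evenly over $K$ points, lowering all of them by one grid point resembles changing their probabilities by a relative amount $1/K$. An optimistic rule needs about $K^2$ targets to tell the two apart. These delays add up along the episode.

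With $S$ states per step, an MDP can place such grids near only a few values at a time. The exponents in Table 2 come from counting how often a trajectory can meet them.

### 3.2 Algorithm

Let $\mathrm{kl}$ be the Bernoulli relative entropy. Set $\mathrm{up}(x,\varepsilon)=\max\{z\in[x,1]:\mathrm{kl}(x,z)\le\varepsilon\}$ and $\zeta_n=\log(2n^4/\delta)$. UCBLQ is algorithm (1) with $U_0=1$ and

$$U_n(y)=\min_{1\le w\le n}\ \mathrm{up}\Big(\frac1w\sum_{k=n-w+1}^n\mathbb 1\{Y_k>y\},\ \frac{\zeta_n}{w}\Big),\qquad F_n=\int_0^HU_n(y)\,dy.\tag{3}$$

**Lemma 1.** *The rule (3) is $\delta$-optimistic and consistent.*

The ingredients of (3) are known. Anderson (1969) bounds a mean by integrating a confidence band, and the kl band goes back to Berk and Jones (1979). Minima over windows appear in Dümbgen (2003) and, for rotting bandits, in Seznec et al. (2020). Mösching and Dümbgen (2020) estimate stochastically ordered distributions level by level. Rowland et al. (2023) study learning the distribution of one-step targets for policy evaluation.

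### 3.3 Regret bounds

Define

$$\Psi(T)=\min\Big\{\sqrt{H^4SAT},\ H^2SA^{2/3}T^{1/3},\ H^{7/3}S^2A\Big\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for $S\ge H^2$ and every $T$, UCBLQ satisfies with probability at least $1-14SAH\delta$*

$$R^T\le\widetilde R^T\le C\log^C(eHT/\delta)\Big(\sqrt{H^3SAT}+\Psi(T)\Big).$$

For $S<H^2$, the same proof gives $\widetilde O(\sqrt{H^3SAT}+H^{7/3}S^2A+H^4SA)$.

**Theorem 2.** *There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$, $A\ge2$, $H^2\le S\le2^{H/4}$, $\delta\le(SAH)^{-4}$ and $T\ge H^2SA$. Consider any target-only algorithm with $\delta$-optimistic rules.*

1. *On some MDP, $\widetilde R^T\ge c\Psi(T)$ with probability at least $3/4$.*
2. *If the rules are consistent, every anytime regret bound satisfies $B(T)\ge c\Psi(T)$.*

Together with the general $\Omega(\sqrt{H^3SAT})$ lower bound, the two theorems give Table 2. Part 1 also covers rules tuned to $T$, and concerns the quantity that optimistic analyses control.

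**Comparison with UCBMQ.** Take $T=HS^3A$ in part 2. A bound $a\sqrt{H^3SAT}+b$ with $a\le cH^{1/3}/2$ must have $b\ge cH^{7/3}S^2A/2$. Hence no algorithm in the class combines an optimal first-order term with a second-order term $\mathrm{poly}(H)SA$, as UCBMQ does.

**Computational complexity.** UCBLQ stores all its targets. The function $U_n$ has at most $n+1$ constant pieces, so $F_n$ takes $O(n^2)$ evaluations of $\mathrm{up}$. The algorithm runs in polynomial time but is not memory-efficient.

### 3.4 Proof sketches

**Step 1: Compare two choices of windows.** Fix a threshold $K$ and consider the levels at distance about $\lambda$ from $p_hV^\star_{h+1}(s,a)$. If at most $K$ next states have optimal values nearby, we restart the window whenever one of them crosses the level. Otherwise we use windows of equal length. The minimum in (3) does at least as well as either choice.

**Step 2: Count the jumps.** Both costs depend on the total size of the jumps of $V^\star$ in regions that contain $K$ states or more. Lemma 5 bounds this total by about $\Gamma=H^{4/3}(S/K)^{1/3}$ per episode.

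**Step 3: Balance.** The two choices cost $SAHK\Gamma$ and $\Gamma\sqrt{SAHT}$ respectively. Taking $K\approx\min\{S,\sqrt{T/(SAH)}\}$ gives the last two terms of $\Psi$.

**Step 4: Show that the count is attained.** We build a random walk that saturates Lemma 5. A change of measure shows that each of its jumps adds a constant fraction of a grid spacing to $\bar V-V^\star$.

## 4 Conclusion

The targets of Q-learning contain enough information for minimax regret, but an optimistic algorithm needs about $H^{5/3}S^3A$ episodes to reach it. The second evaluation made by UCBMQ lowers this to $H^5SA$. Two questions remain.

**Other classes of rules.** Theorem 2 does not cover non-optimistic algorithms, or rules that are valid only when $f_k$ is non-increasing in $k$. We do not know whether either can avoid the factor $S^2$ from the targets alone.

**Memory.** We do not know whether Theorem 1 can be matched with polylogarithmic memory per triple.

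## References

- Anderson (1969). Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. ISI*.
- Azar, Osband, Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Berk, Jones (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete*.
- Dann, Marinov, Mohri, Zimmert (2021). Beyond value-function gaps. *NeurIPS*.
- Domingues, Ménard, Kaufmann, Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Dümbgen (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli*.
- Jin, Allen-Zhu, Bubeck, Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
- Li, Shi, Chen, Gu, Chi (2021). Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. *NeurIPS*.
- Li, Cai, Chen, Wei, Chi (2024). Is Q-learning minimax optimal? *Operations Research*.
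- Ménard, Domingues, Shang, Valko (2021). UCB Momentum Q-learning: Correcting the bias without forgetting. *ICML*.
- Mösching, Dümbgen (2020). Monotone least squares and isotonic quantiles. *Electron. J. Stat.*
- Paterson, Peres, Thorup, Winkler, Zwick (2009). Maximum overhang. *Amer. Math. Monthly*.
- Rowland, Tang, Lyle, Munos, Bellemare, Dabney (2023). The statistical benefits of quantile temporal-difference learning for value estimation. *ICML*.
- Seznec, Ménard, Lazaric, Valko (2020). A single algorithm for both restless and rested rotting bandits. *AISTATS*.
- Simchowitz, Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
- Zamir, Boone, Zurek, Chen (2026). Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.
- Zhang, Zhou, Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
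- Zhang, Chen, Lee, Du (2024). Settling the sample complexity of online reinforcement learning. *COLT*.

# Appendix

## A Optimism

We give each triple an independent i.i.d. list of next states, whose $k$-th entry is read at the $k$-th visit. Conditionally on the other lists, the episode $t_k$ of this visit and the function $\bar V_{h+1}^{t_k-1}$ depend only on the first $k-1$ entries. By (1),

$$\bar V_h^t(s)\ge\min\Big\{H,\ \min_{t'\le t}\max_a\bar Q_h^{t'}(s,a)\Big\}.\tag{4}$$

**Lemma 2.** *Suppose the rules are $\delta$-optimistic. Fix a triple, a function $f\le H$ and $t_0\le\infty$. With probability at least $1-\delta$, if $\bar V_{h+1}^t\ge f$ on the support of $p_h(\cdot|s,a)$ for all $t\le t_0$, then $\bar Q_h^t(s,a)\ge(r_h+p_hf)(s,a)$ for all $t\le t_0$. In particular, $\bar V_h^t\ge V_h^\star$ for all $h,t$ with probability at least $1-SAH\delta$.*

*Proof.* Apply (2) with $f^\star=f_+$ and $f_k=\max(f^\star,\bar V_{h+1}^{t_k-1})$, taking $f_k=H$ if there is no $k$-th visit. The last claim follows from (4) by backward induction. ∎

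*Proof of Lemma 1.* The rule is non-decreasing in each target, so we may assume $f_k=f^\star$. Let $G(y)=p\{f^\star>y\}$ and fix integers $0\le i<w\le n$. If $G(y)>\mathrm{up}(i/w,\zeta_n/w)$, Chernoff's bound gives probability at most $e^{-\zeta_n}$ to the event that at most $i$ of the last $w$ targets exceed $y$. These events are nested in $y$, so their union satisfies the same bound. Since $\sum_nn^2e^{-\zeta_n}\le\delta$, with probability at least $1-\delta$ we have $U_n\ge G$ for all $n$. Integrating gives (2).

Now let $y_n\to y$. For $z>y$, the window $w=n$ gives $U_n(z)\to0$. For $z<y$, all targets after some index $k_0$ exceed $z$, so $U_n(z)\ge1-k_0/n$. Dominated convergence gives $F_n\to y$. ∎

## B Concentration events

In Appendices B and C, $\lesssim$ hides a factor $C\log^C(eHT/\delta)$ with $C$ absolute.

### B.1 At one triple

Fix a triple with transition $p$ and $N\le T$ visits. Let $f^\star=V_{h+1}^\star$ and $f_k=\bar V_{h+1}^{t_k-1}$, and define

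$$G_k(y)=p\{f_k>y\},\qquad v_k=\min(G_k,1-G_k),\qquad e_k(y)=\big(U_{k-1}(y)-G_k(y)\big)_+.$$

The *cost* of visit $k$ is $\int_0^He_k(y)\,dy$.

**Lemma 3.** *With probability at least $1-\delta$, for all $y$ outside a set of measure at most $H/T$ and all $1\le i\le k\le N$,*

$$e_k(y)\lesssim G_i(y)-G_k(y)+\sqrt{\frac{v_k(y)}{k-i+1}}+\frac1{k-i+1}.\tag{5}$$

*Proof.* We use Freedman's inequality in the following form (see Theorem 2 of Ménard et al., 2021). A martingale with increments bounded by $1$ and predictable variation $\mathcal V_w$ is, with probability at least $1-\delta'$, at most $C(\sqrt{\mathcal V_w\ell}+\ell)$ in absolute value for all $w\le T$, where $\ell=\log(eT/\delta')$.

For fixed $y$, apply it to the increments $\mathbb 1\{Y_k>y\}-G_k(y)$ from each starting index, with $\delta'=\delta/T^2$. The set of levels where some application fails has expected measure at most $H\delta/T$. By Markov's inequality, its measure is at most $H/T$ with probability at least $1-\delta$.

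Take any other level. The case $i=k$ is trivial. For $i<k$, let $w=k-i$, and let $\hat G$ and $\bar G$ be the averages of $\mathbb 1\{Y_j>y\}$ and $G_j(y)$ over $i\le j<k$. With $\bar v=\min(\bar G,1-\bar G)$, we have $|\hat G-\bar G|\lesssim\sqrt{\bar v/w}+1/w$.

For $z\ge x$ we have $\mathrm{kl}(x,z)\ge(z-x)^2/(2\min(z,1-x))$. Hence $\mathrm{up}(x,\varepsilon)-x\le\sqrt{2\varepsilon\min(x,1-x)}+2\varepsilon$, and therefore $U_{k-1}(y)-\bar G\lesssim\sqrt{\bar v/w}+1/w$. We conclude with $\bar G\le G_i(y)$ and $\bar v\le v_k(y)+G_i(y)-G_k(y)$. ∎

### B.2 Along the trajectories

For a triple, let $W_k=(f_k-f^\star)_+$ and $\omega_k=pW_k+1/T$. Both are non-increasing in $k$. Set

$$\Omega=\sum_{k\le N}\omega_k,\qquad \Sigma=\sum_{k\le N}\big(1+\mathrm{Var}_p(f_k)\big),\qquad \Phi=\sum_{k\le N}p(W_k-3\omega_k)_+.$$

Let $X$ be $\sqrt{H^3T}$ plus the total cost of all visits to all triples. A fixed function $u\ge0$ of the triple has *budget* $U$ if, from any step and state and under any policy, its expected sum over the rest of the episode is at most $U$.

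**Lemma 4.** *Each of the following holds with probability at least $1-2\delta$, where sums are over triples.*

- *(a) $\widetilde R^T\lesssim X$.*
- *(b) $\sum\Sigma\lesssim H^2T+HX$.*
- *(c) $\sum\Phi\lesssim X$.*
- *(d) For a given $u$ with budget $U$, $\sum uN\lesssim UT$ and $\sum u\Omega\lesssim UX$.*

*Proof.* Within an episode, drop the episode index. Let $e_h$ be the cost at step $h$, let $p_h$ be the transition used, and let $W_h=(\bar V_h-V_h^\star)_+$. Since the policy is greedy,

$$\bar V_h(s_h)\le r_h+p_h\bar V_{h+1}+e_h,\qquad W_h(s_h)\le p_hW_{h+1}+e_h.\tag{6}$$

For (a), subtract the Bellman equation of the current policy from the first inequality, sum, and apply the Azuma–Hoeffding inequality.

For (b) and (c), let $g_h$ be $\bar V_h$ or $W_h$, so that $g_h(s_h)\le p_hg_{h+1}+d_h$ with $d_h=1+e_h$ or $d_h=e_h$ respectively. If $\psi$ is non-decreasing and $\Lambda$-Lipschitz on $[0,H]$ with $\psi(0)=0$, then $\psi(p_hg_{h+1})\ge\psi(g_h(s_h))-\Lambda d_h$. Telescoping and Azuma–Hoeffding give

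$$\sum_{t,h}\big[p_h\psi(g_{h+1})-\psi(p_hg_{h+1})\big]\lesssim\Lambda\Big(\sum_{t,h}d_h+\sqrt{H^3T}\Big).$$

The choice $g=\bar V$, $\psi(x)=x^2$ proves (b). The choice $g=W$, $\psi'(x)=\log(1+Tx)$ proves (c), because for $x,z\ge0$

$$\psi(x)-\psi(z)-\psi'(z)(x-z)=\int_z^x\log\frac{1+Ty}{1+Tz}\,dy\ \ge\ (x-3z-3/T)_+.$$

For (d) we use Khas'minskii's classical restarting argument. From any state, the sum of $u$ exceeds $2U$ with probability at most $1/2$, and it overshoots by at most $U$. Hence it exceeds $3Uj$ with probability at most $2^{-j}$. With probability at least $1-\delta$, every episode therefore has sum at most $U'=3U\lceil\log_2(T/\delta)\rceil$. This gives the first bound.

Let $\alpha_h=\min(U',\sum_{h'\le h}u_{h'})$. On the same event, summation by parts and (6) give

$$\sum_hu_h\,p_hW_{h+1}\le\sum_{h<H}\alpha_h\big(p_hW_{h+1}-W_{h+1}(s_{h+1})+e_{h+1}\big).$$

Since $\alpha_h\le U'$ is known before $s_{h+1}$ is drawn, Azuma–Hoeffding bounds the sum over episodes by $\lesssim UX$. The terms $1/T$ in $\omega_k$ add at most $U'$. ∎

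## C Proof of Theorem 1

We work on the event where $\bar V\ge V^\star$, Lemma 3 holds at every triple, and Lemma 4 holds, with (d) used for the three functions named in Step 3. It has probability at least $1-14SAH\delta$. On it $R^T\le\widetilde R^T\lesssim X$, so it suffices to bound $X$. Let $m\ge1$ be an integer, chosen later.

**Step 1: Cut the visits into intervals.** The first visit and the exceptional levels cost at most $2H$ per triple. Split the other visits into *periods* $\{n+1,\dots,\min(2n,N)\}$, where $n<N$ is a power of two. There are logarithmically many periods, so we treat one.

Cut the period into at most $m_0$ intervals, each of length at most $1+n/m_1$. A *regular cut* into $m_0$ intervals achieves $m_1=m_0$. Apply (5) with $i$ the first index of the interval containing $k$. Since $\sum_k1/(k-i+1)\lesssim m_0$, Cauchy–Schwarz gives

$$\sum_ke_k(y)\lesssim\frac n{m_1}\Delta(y)+\sqrt{m_0\sum_kv_k(y)}+m_0.\tag{7}$$

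Here $\Delta(y)$ is the $p$-mass of the states $x$ that cross $y$ inside an interval, meaning that $f_k(x)>y\ge f_{k+1}(x)$ with $k$ and $k+1$ in the same interval. Note that $n\int\Delta\le n\omega_n\le\Omega$.

**Step 2: The bound $\sqrt{H^4SAT}$.** Chebyshev's inequality gives $v_k(y)\le\min\{1,\mathrm{Var}_p(f_k)/(y-pf_k)^2\}$, so $\int\sqrt{v_k}\lesssim\sqrt{1+\mathrm{Var}_p(f_k)}$. Use a regular cut into $mH$ intervals at all levels, and integrate (5) before summing over $k$. The cost of the triple is then

$$\lesssim\frac\Omega{mH}+\sqrt{mH\Sigma}+mH^2.$$

The constant function $1$ has budget $H$. Summing over triples with Lemma 4 gives

$$X\lesssim\frac Xm+\sqrt{mH^2SA\,(H^2T+HX)}+mH^3SA.$$

Choose a polylogarithmic $m$ large enough that the first term, with its hidden factor, is at most $X/2$. Then $X\lesssim\sqrt{H^4SAT}+H^3SA$. The first term dominates when $T\ge H^2SA$, and otherwise $\widetilde R^T\le HT\le\sqrt{H^4SAT}$. This proves the theorem for $T\le S^3A$, where $\Psi(T)=\sqrt{H^4SAT}$.

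**Step 3: Group the levels by scale.** Fix an integer $K\in[1,S]$ and let $\Gamma=H^{4/3}(S/K)^{1/3}$. For a triple and $\lambda>0$, put

$$\mu=pf^\star,\qquad q_\lambda=p\{|f^\star-\mu|\ge\lambda\},\qquad D_\lambda=\#\{x:|f^\star(x)-\mu|\le5\lambda\}.\tag{8}$$

Let $u=\sum_\lambda\lambda q_\lambda\min(D_\lambda,K)/K$, where $\lambda$ ranges over $2^{\mathbb Z}\cap[1/T,H]$. Since $\min(D,K)=\sum_{j\le K}\mathbb 1\{D\ge j\}$, Lemma 5 shows that $u$ has budget $\lesssim\Gamma$. It also shows that $\mathrm{Var}_p(f^\star)$ has budget $2H^2$. We use Lemma 4(d) for these two functions and for the constant $1$.

In the period starting after $n$, let $M=3\omega_{\lceil n/2\rceil}$ and $b(y)=p\{f^\star+M\le y<f_n\}$. Comparing with the visits before $\lceil n/2\rceil$, and with those between $\lceil n/2\rceil$ and $n$, gives

$$nM\le6\Omega,\qquad n\int b=n\,p(W_n-M)_+\le2\Phi.\tag{9}$$

At the levels with $|y-\mu|<4M$, use a regular cut into $mH$ intervals. These levels have measure at most $\min(8M,H)$. By (7) and (9), they cost

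$$\lesssim\frac{\Omega}{mH}+\sqrt{mH^2\Omega}+mH^2.$$

Every other level lies in a zone $Z_\lambda=\{2\lambda\le|y-\mu|<4\lambda\}$ with $\lambda\in2^{\mathbb Z}\cap[M,H]$. For $y\in Z_\lambda$, call a state $x$ *near* if $f^\star(x)\le y<f^\star(x)+M$. Let $J(y)$ be the number of near states. A near state satisfies $\lambda\le|f^\star(x)-\mu|\le5\lambda$, so

$$\int_{Z_\lambda}J\le D_\lambda M,\qquad\int_{Z_\lambda}p\{\text{near states}\}\le q_\lambda M.\tag{10}$$

A state that crosses $y$ during the period is either near or counted in $b(y)$. Moreover $v_k(y)\le q_\lambda+b(y)$: for $y>\mu$ this bounds $G_k(y)$, and for $y<\mu$ we have $1-G_k(y)\le p\{f^\star\le y\}\le q_\lambda$.

Let $\Delta^{\rm near}$ be the part of $\Delta$ due to near states. Use (7), (9) and $\sqrt{m_0nb}\le nb/m+mm_0$. Whenever $m_1\ge m$, the zone costs

$$\lesssim\frac\Phi m+\int_{Z_\lambda}\Big(\frac n{m_1}\Delta^{\rm near}+\sqrt{m_0nq_\lambda}+mm_0\Big)dy.\tag{11}$$

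**Step 4: Choose the cut in each zone.** Suppose $D_\lambda\le K$, so that $\lambda q_\lambda D_\lambda\le Ku$. Take a regular cut into $m$ intervals, and also cut whenever a near state crosses $y$. Then $m_1=m$, $m_0=m+J(y)$ and $\Delta^{\rm near}=0$. By Cauchy–Schwarz, (9), (10) and $\lambda^2q_\lambda\le\mathrm{Var}_p(f^\star)$, the integral in (11) is

$$\lesssim\sqrt{mN\,\mathrm{Var}_p(f^\star)}+\sqrt{Ku\Omega}+m^2SH.$$

Suppose instead $D_\lambda>K$, so that $K<S$ and $\lambda q_\lambda\le u$. Take a regular cut into $\lceil m\Gamma/\lambda\rceil\ge m$ intervals. By (9) and (10), the integral is

$$\lesssim\frac{u\Omega}{m\Gamma}+\sqrt{m\Gamma uN}+m^2\Gamma.$$

Since $\Gamma\le SH+H^2$, the cost of the triple is

$$\lesssim\frac1m\Big(\Phi+\frac\Omega H+\frac{u\Omega}\Gamma\Big)+m^2\Big(\sqrt{N\,\mathrm{Var}_p(f^\star)}+\sqrt{H^2\Omega}+\sqrt{Ku\Omega}+\mathbb 1_{K<S}\sqrt{\Gamma uN}+SH+H^2\Big).$$

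**Step 5: Sum over triples.** Take $K=\min\{S,\lceil\sqrt{T/(SAH)}\rceil\}$, so that $\sqrt{SAHT}\le SAHK$ when $K<S$. Lemma 4 and Cauchy–Schwarz give

$$X\lesssim\frac Xm+m^2\Big(\sqrt{H^3SAT}+\sqrt{(H^4SA+SAHK\Gamma)X}+SAHK\Gamma+H^2S^2A+H^3SA\Big).$$

Choosing $m$ as in Step 2 and solving for $X$,

$$X\lesssim\sqrt{H^3SAT}+H^{7/3}S^{4/3}AK^{2/3}+H^2S^2A+H^4SA.$$

This holds for every $S$. For $S\ge H^2$ and $T\ge S^3A$, each of the last three terms is $O(\Psi(T))$. ∎

## D Proof of Theorem 2

Here $c$ and $c_1$ denote small absolute constants, and $H$ is large.

**Step 1: The walk.** Fix an integer $K\in[\sqrt H,S/6]$ and set

$$b=\min\Big\{\Big\lfloor\frac S{6K}\Big\rfloor,\lfloor\sqrt H\rfloor\Big\},\qquad d=12\Big\lfloor\frac{(Hb)^{1/3}}{24}\Big\rfloor,\qquad L=\frac{d^2}4,$$

$$\rho=\frac H4,\qquad\sigma=\frac\rho d,\qquad g=\frac\sigma K,\qquad\nu=\Big\lfloor\frac S{2b}\Big\rfloor.$$

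Then $(Hb)^{1/3}/4\le d\le(Hb)^{1/3}/2\le K$. The *sites* are the multiples of $\sigma$ in $[-\rho,\rho]$. Split the interior sites into at most $\lceil2d/b\rceil$ groups of at most $b$ sites.

All actions have the same effect. From $s_1$ the agent goes to a uniformly random site in $[-\rho/4,\rho/4]$. Then come $L$ rounds, in which each group has one turn of three steps. In the turn of its group, an agent at site $x$ that has not yet moved in this round does the following.

1. It goes to one of $\nu$ *copies* of $x$, chosen uniformly.
2. It *jumps* to a *fine state* $(x,\xi)$ with position $x+g\xi$, where $\xi$ is uniform on $\{-K,\dots,K\}$.
3. It goes to site $x+\mathrm{sign}(\xi)\sigma$ with probability $|\xi|/K$, and to site $x$ otherwise.

At all other times the agent waits at its site, and the state records whether it has moved in this round. The sites $\pm\rho$ are absorbing. Each step uses at most $2(2d+1)+S/2\le S-1$ states, and the rounds take at most $3(2d/b+1)L\le3H/8$ steps.

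Afterwards, an agent at $x$ receives total reward $\rho+x$, spread evenly over the remaining steps. There are no other rewards. The position is a martingale, so during the rounds $V^\star=\rho+x$ at position $x$.

One round is one step of a symmetric lazy walk. Hence each interior site has probability at most $2/d$ at the start of every round.

Divide the episodes into *blocks* of length $w=AK^2d\nu/12$. The number of visits to a given copy at a given step in one block is binomial, with mean at most $AK^2/6$. It reaches $AK^2$ with probability at most $(e/6)^{AK^2}\le2^{-2H}$. Thus, outside an event of probability $SH^22^{-2H}$, the following holds:

($\ast$) In each of the first $L$ blocks, every copy has an action that is played fewer than $K^2$ times.

**Step 2: A lower envelope for the values.** Define

$$\varphi_{i,j}(x)=\rho+x+g\Big(\frac i6-j-\frac{x^2}{24\sigma^2}\Big).$$

We claim that, for $1\le j\le L$ and $t\le jw$, a state at position $x$ with $i\le L$ rounds of movement left satisfies

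$$\bar V^t\ge\varphi_{i,j}(x)\ \text{ at sites and copies},\qquad\bar V^t\ge\varphi_{i,j}(x)-\frac g{24}\ \text{ at fine states}.\tag{12}$$

The counter $i$ decreases at the jump. We argue by backward induction on the step.

If $i=0$ or $|x|=\rho$, then $\varphi_{i,j}\le V^\star$ and Lemma 2 applies. Waiting and moving to a copy preserve the position. Leaving a fine state preserves its mean and has variance at most $\sigma^2$, which lowers the mean of $\varphi_{i,j}$ by at most $g/24$. At these steps, (12) follows from Lemma 2 and (4), with failure probability $\delta$ per triple and block. It remains to treat the jumps.

**Step 3: Each jump adds $g/6$.** Fix a copy of $x$ with counter $i\ge1$, an action and a block $j$. Let $\mathcal B$ be the event that both of the following hold:

- (12) holds at the next step;
- $\bar Q^t<\varphi_{i,j}(x)$ for this triple at some $t\le jw$ by which it has had at most $K^2$ visits in block $j$.

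Let $I_k$ indicate that the $k$-th visit of the triple is among its first $K^2$ visits in block $j$. This is known before the $k$-th next state is drawn.

Let $(\xi_k,\theta_k)$ be i.i.d., with $\xi_k$ uniform on $\{-K,\dots,K\}$ and, given $\xi_k$, with $\theta_k$ Bernoulli of parameter $1-|\xi_k|/K$. Then $\mathbb E\theta_k=K/(2K+1)\ge1/3$. Define an alternative law $\mathbb P'$ by letting the $k$-th jump of this triple be $\xi_k+I_k\theta_k$. Put

$$Z_k=\varphi_{i-1,j}(x+g\xi_k)+g\theta_k-\frac g8.$$

Under $\mathbb P'$, if (12) holds at the next step, every target involved in $\mathcal B$ is at least $Z_k$:

- Before block $j$, this follows from $\varphi_{i-1,j-1}=\varphi_{i-1,j}+g$.
- When $I_k=1$, it follows because $\varphi_{i-1,j}$ has slope at least $1-d/(12K)\ge11/12$ on $[-\rho,\rho]$.

The $Z_k$ are i.i.d., at most $H$, and

$$\mathbb EZ_k\ge\varphi_{i-1,j}(x)-\frac g{24}+\frac g3-\frac g8=\varphi_{i,j}(x).$$

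Apply (2) with $X_k=(\xi_k,\theta_k)$, with $f^\star(X_k)=(Z_k)_+$, and with $f_k(X_k)$ the maximum of $(Z_k)_+$ and the $k$-th target. This gives $\mathbb P'(\mathcal B)\le\delta$.

Let $P_0$ and $P_1$ be the laws of $\xi_k$ and $\xi_k+\theta_k$. They have the same support and $|P_1/P_0-1|\le1/K$, so $\sum P_0^2/P_1\le1+2/K^2$. At most $K^2$ predictably chosen draws differ between $\mathbb P$ and $\mathbb P'$. Hence $\mathbb E'[(d\mathbb P/d\mathbb P')^2]\le e^2$, and Cauchy–Schwarz gives $\mathbb P(\mathcal B)\le e\sqrt\delta$.

Outside these events, the action provided by ($\ast$) has $\bar Q^t\ge\varphi_{i,j}(x)$ for all $t\le jw$. By (4), this proves (12) at the copy.

**Step 4: Lower-bound the optimistic regret.** Apply Lemma 2 at $s_1$, using (12) with $i=L$ and $j=L/12$. The total failure probability is at most

$$SH^22^{-2H}+SAH\delta+eSAH^2\sqrt\delta\le1/4.$$

The starting sites have $x^2/(24\sigma^2)\le L/96$, and $Lw/12\ge c_1SAHK^2$. Therefore, with probability at least $3/4$, every action $a$ that enters the walk satisfies

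$$\bar Q_1^t(s_1,a)\ge\rho+\varepsilon\quad\text{for all }t\le c_1SAHK^2,\qquad\text{where }\varepsilon=\frac{gL}{14}=\frac{Hd}{224K}.\tag{13}$$

The proof is unchanged if the first action is forced in every episode.

Let $T_0=\lfloor c_1SAH\lfloor S/6\rfloor^2\rfloor$. For $H^2SA\le T\le T_0$, choose $K=\lceil\sqrt{T/(c_1SAH)}\rceil$, which lies in $[\sqrt H,S/6]$. Every policy has value $\rho$, so

$$\widetilde R^T\ge T\varepsilon\ge c\,SAH^2K\min\big\{\sqrt H,(HS/K)^{1/3}\big\}\ge c\,\Psi(T).$$

For $T>T_0$, use the MDP built for $T_0$. On our event $\bar V\ge V^\star$, so $\widetilde R^T\ge\widetilde R^{T_0}\ge cH^{7/3}S^2A$. This proves part 1.

**Step 5: From optimistic regret to regret.** An algorithm could inflate all its values equally without changing its actions. We show that consistency and an anytime bound prevent this.

Consider MDPs with two disjoint branches. Action $1$ at $s_1$ enters branch $1$, and the other actions enter branch $2$, all with reward zero. The *index* of a branch is the largest $\bar Q_1$ among the actions that enter it. It evolves only when that branch is played, and independently of the other branch. Let $m_l(n)$ be the smallest index of branch $l$ after $0,\dots,n$ plays. For $l\ne l'$,

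$$m_l(n)>m_{l'}(2n)\ \Longrightarrow\ \text{branch }l\text{ is played at least }n\text{ times in the first }3n\text{ episodes}.\tag{14}$$

Indeed, otherwise branch $l'$ is selected at each of its counts $0,\dots,2n$, against an index of at least $m_l(n)$.

A *lane* of value $v\in[0,H-1]$ is a branch with one state per step and all rewards equal to $v/(H-1)$. Its indices are deterministic, and we write $m_l(v,n)$ for $m_l(n)$.

Consistency gives $\lim_nm_l(v,n)\le v$, by backward induction. Suppose $\bar V_{h+1}$ converges along the lane to a limit at most $V^\star_{h+1}$. The actions played infinitely often then have $\bar Q_h$ converging to a common limit at most $V_h^\star$, and eventually one of them attains the maximum.

Let $\beta(n)=2B(3n)/n$. Applying (14) to an MDP with two lanes shows that

$$m_l(v,n)\le m_{l'}(v',2n)\qquad\text{whenever }v+\beta(n)\le v'\le H-1,$$

since otherwise $R^{3n}\ge2B(3n)$ surely. As $\beta(2n)\le\frac34\beta(n)$, we have $\sum_{j\ge0}\beta(2^jn)\le4\beta(n)$. Iterate the inequality, alternating the lanes and using the value $v+4\beta(n)$ in the last application. Letting the number of iterations grow gives

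$$m_2(v,n)\le v+4\beta(n)\qquad\text{whenever }v+4\beta(n)\le H-1.$$

Now let $T\le T_0$ and suppose that $5\beta(T)<\varepsilon$. Take the walk as branch $1$, and a lane of value $\rho+\beta(T)$ on the unused state as branch $2$. By (13), with probability at least $3/4$,

$$m_1(T)\ge\rho+\varepsilon>\rho+5\beta(T)\ge m_2(2T).$$

Then (14) gives $R^{3T}\ge T\beta(T)=2B(3T)$, which contradicts the definition of $B$. Hence $B(3T)\ge T\varepsilon/10$, and

$$B(T)\ge\tfrac49B(3T)\ge c\Psi(T).$$

For $T>T_0$, use $B(T)\ge B(T_0)$. This proves part 2. ∎

## E A technical lemma

The proof below uses two potentials: the second moment, and the mean distance between two independent copies. Paterson et al. (2009) use the same pair for the maximum overhang problem, where a cube root also appears.

**Lemma 5.** *With the notation (8), $\mathrm{Var}_p(f^\star)$ has budget $2H^2$. For all $\lambda>0$ and $j\ge1$, the function $\lambda q_\lambda\mathbb 1\{D_\lambda\ge j\}$ has budget $7H^{4/3}(S/j)^{1/3}$.*

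*Proof.* Fix a policy and a starting step and state. Let $Z_h=V_{h+1}^\star(s_{h+1})$ and $\mu_h=p_hV_{h+1}^\star(s_h,a_h)$. Then $Z_H=0$, $Z_{h-1}\ge\mu_h$ and $\sum_h\mathbb E(Z_{h-1}-\mu_h)\le H$. Let primes denote an independent trajectory. Shifting the index of summation gives

$$\sum_h\mathbb E(Z_h^2-\mu_h^2)\le2H^2,\qquad\sum_h\big(\mathbb E|Z_h-Z_h'|-\mathbb E|\mu_h-\mu_h'|\big)\le2H.\tag{15}$$

The first inequality is the first claim. Let $\gamma_h$ be the expectation of $q_\lambda\mathbb 1\{D_\lambda\ge j\}$ at step $h$. By Chebyshev's inequality, $\sum_h\lambda^2\gamma_h\le2H^2$.

Fix $h$ and drop it from the notation. Split $q_\lambda=q^++q^-$ into upward and downward deviations, and partition the line into half-open cells of length $\lambda/2$. By Jensen's inequality, $\mathbb E|Z-Z'|\ge\mathbb E|Z-\mu'|$.

Condition on both triples. The mean of $|Z-\mu'|-|\mu-\mu'|$ is $2\mathbb E(Z-\mu')_+$ if $\mu\le\mu'$, and $2\mathbb E(\mu'-Z)_+$ if $\mu\ge\mu'$. It is thus non-negative. When $\mu$ and $\mu'$ share a cell, it is at least

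$$\lambda\big(q^+q'^+\mathbb 1\{\mu\le\mu'\}+q^-q'^-\mathbb 1\{\mu\ge\mu'\}\big).$$

For a cell $I$, let $\gamma_I^\pm=\mathbb E[q^\pm\mathbb 1\{\mu\in I\}]$. By symmetry,

$$\mathbb E|Z-Z'|-\mathbb E|\mu-\mu'|\ge\frac\lambda2\sum_I\big((\gamma_I^+)^2+(\gamma_I^-)^2\big)\ge\frac\lambda4\sum_I(\gamma_I^++\gamma_I^-)^2.$$

Each value $V^\star_{h+1}(x)$ is within $5\lambda$ of at most $21$ cells. Hence at most $21S/j$ cells contain a $\mu$ with $D_\lambda\ge j$. Cauchy–Schwarz over these cells and (15) give $\sum_h\lambda\gamma_h^2\le168HS/j$. Finally, by Hölder's inequality,

$$\sum_h\lambda\gamma_h\le H^{1/3}\Big(\sum_h\lambda^2\gamma_h\Big)^{1/3}\Big(\sum_h\lambda\gamma_h^2\Big)^{1/3}\le7H^{4/3}(S/j)^{1/3}.\qquad∎$$
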